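# When Is Cross-Fitting Valid under Covariate-Adaptive Randomization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When randomization uses a fixed number of strata, the cross-fitted augmented inverse propensity weighted (AIPW) estimator is known to be valid for every consistent learner, although its random folds ignore the design. We determine all designs with this property. For arbitrary covariates and any assignment rule with root-$n$ overall balance, it holds if and only if random subsamples of the trial are contiguous to simple randomization. More generally, all learners with error $\delta_n$ are valid if and only if $\delta_n^2$ times the log likelihood ratio of such a subsample tends to zero. Contiguity holds for a minimization procedure with continuous covariates, and it fails for designs that improve balance by a fixed fraction in a growing number of directions. The exact requirement is $L\delta_n^2\to0$ for permuted blocks with $L$ strata and $n\delta_n^2\to0$ for pairs matched on a scalar. Even smoothed stratum response rates can produce a bias that dominates the standard error.

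**Keywords**: Contiguity; Covariate-adaptive randomization; Machine learning; Many strata; Matched pairs; Minimization

## 1 Introduction

Cross-fitting lets a trial analyst adjust for covariates with a flexible learner. Each patient's prediction comes from a model fitted to other patients, and with independent data this makes the fitting error negligible (Chernozhukov et al., 2018). Covariate-adaptive randomization (CAR) removes that independence. If a design balances a stratum, then a surplus of treated patients in the training folds implies a deficit in the held-out fold.

Bannick et al. (2023, Theorem 2) proved that this dependence is harmless when there is a fixed number of strata, each with imbalance $O_p(\sqrt n)$. Their folds are uniformly random, and their learner may converge arbitrarily slowly. Many designs lie outside this setting, because they use continuous covariates, matching, or many strata. The trial analyzed in their paper was itself stratified by 23 countries and three further factors. We therefore ask exactly which designs their theorem holds for, and how accurate the learner must be under the others.

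Existing results are sufficient conditions for particular designs. Rafi (2023) and Tu et al. (2024) treat fixed strata, and Wang and Li (2024) treat rerandomization. Lu et al. (2025) choose the folds to suit the design, and Gradina (2026) studies the choice of folds for networks and panels. Balkus et al. (2026) consider random folds for correlated data. They use mutual information to bound an empirical process that is centered conditionally on the training data. Under CAR, the conditional mean removed by this centering must also be controlled. We know of no earlier necessary and sufficient condition.

We show that the answer is determined by the likelihood ratio between a random subsample of the trial and a simply randomized trial of the same size. The main contribution is necessity. The error of cross-fitting is linear in the held-out assignments, whereas the likelihood ratio reflects dependence of every order. Nevertheless, a large likelihood ratio can always be converted into a learner with a large error. We then evaluate the criterion for several designs and give a remedy for stratified trials.

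## 2 Setup, Estimators, and Assumptions

There are $k\ge2$ treatments with fixed target proportions $\pi_a>0$. Patient $i$ has potential responses $Y_i=(y_{1,i},\dots,y_{k,i})^T$ and a covariate vector $X_i$. A subvector $Z_i$ of $X_i$, not necessarily discrete, is used in randomization. The $(Y_i,X_i)$ are independent and identically distributed, with a law that may depend on $n$. The target is $\theta=E(Y)$.

Let $A_i$ be the assignment, $n_a$ the size of arm $a$, and $e_i\in\mathbb R^k$ the vector with components $e_{i,a}=I(A_i=a)-\pi_a$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm under the law of $X$.

**Assumption 1 (Design).** (i) Given $(Z_1,\dots,Z_n)$, the assignments are independent of $\{(Y_i,X_i),\,i\le n\}$. (ii) For every $a$, $n_a/n-\pi_a=O_p(n^{-1/2})$.

For a fixed $J\ge2$, let $\mathcal I_1,\dots,\mathcal I_J$ be a uniformly random partition of the patients into folds whose sizes differ by at most one. A *learner* is a measurable rule, possibly depending on $n$ and on an independent random seed. It maps the unordered observed data outside $\mathcal I_j$ to a function $\hat\mu_j=(\hat\mu_{1,j},\dots,\hat\mu_{k,j})^T$ of $X$. The estimator of Bannick et al. (2023) has components

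$$
\hat\theta_{{\rm CF},a}=\frac1n\sum_{j=1}^J\sum_{i\in\mathcal I_j}\left[\frac{I(A_i=a)}{\hat\pi_{a,j}}\{y_{a,i}-\hat\mu_{a,j}(X_i)\}+\hat\mu_{a,j}(X_i)\right],\tag{1}
$$

where $\hat\pi_{a,j}$ is the fraction of fold $j$ in arm $a$.

Let $\mu$ be a nonrandom function, not necessarily the true regression, with $E(|Y|^2+|\mu(X)|^2)$ bounded in $n$. Put $h_j=\hat\mu_j-\mu$. The population error and the out-of-fold error of the learner are

$$
\rho_n=\max_j\|h_j\|,\qquad \hat\rho_n=\Big\{\frac1n\sum_j\sum_{i\in\mathcal I_j}|h_j(X_i)|^2\Big\}^{1/2}.
$$

A learner is *consistent* if $\rho_n=o_p(1)$. This is Assumption 2* of Bannick et al. (2023). It has *rate $\delta_n$* if $\rho_n+\hat\rho_n=O_p(\delta_n)$.

Let $\tilde\theta$ be (1) with every $\hat\mu_j$ replaced by $\mu$. We call cross-fitting *valid* if

$$
\sqrt n(\hat\theta_{\rm CF}-\tilde\theta)=o_p(1).\tag{2}
$$

To state the criterion, relabel the patients by an independent uniform permutation. For $m\le t\le n$, define

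$$
M_{m,t}=\frac{P(A_1,\dots,A_m\mid Z_1,\dots,Z_t)}{\pi_{A_1}\cdots\pi_{A_m}},
$$

with the numerator evaluated at the realized assignments. For $0<\tau<1$, the *leakage* of the design is

$$
\Lambda_n(\tau)=\log M_{m,m},\qquad m=\lfloor\tau n\rfloor .
$$

It is the log likelihood ratio of the design against simple randomization, for an observer who sees a random fraction $\tau$ of the patients without their enrollment order. It depends on neither the responses nor the learner.

## 3 Asymptotic Results

### 3.1 A Necessary and Sufficient Condition

**Theorem 1 (Validity for every consistent learner).** *Suppose that Assumption 1 holds.*

*(i) Cross-fitting is valid for every $J$ and every consistent learner if and only if*
$$
\Lambda_n(\tau)=O_p(1)\quad\text{for every }\tau\in(0,1).\tag{C}
$$

*(ii) Under (C), a learner that is consistent under simple randomization is consistent under the design, with the same limit $\mu$. Any rate it has under simple randomization also carries over. For every consistent learner,*
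$$
\hat\theta_{{\rm CF},a}-\theta_a=\frac1n\sum_{i=1}^n\Big\{\frac{I(A_i=a)}{\pi_a}\,r_{a,i}+\mu_a(X_i)-E\mu_a(X)\Big\}+o_p(n^{-1/2}),\tag{3}
$$
*where $r_{a,i}=y_{a,i}-\mu_a(X_i)-\theta_a+E\mu_a(X)$.*

Condition (C) says that every such subsample is contiguous to simple randomization: events whose probability vanishes under simple randomization also have vanishing probability under the design. The full trial need not be contiguous. Under permuted blocks, for example, it is not.

Part (ii) addresses a practical gap. Convergence theorems for learners usually assume independent data, while the consistency needed here concerns data generated by CAR. Under (C), those theorems apply unchanged.

**Theorem 2 (Exact rate requirement).** *Suppose that Assumption 1 holds, and let $\delta_n>0$ tend to zero. Cross-fitting is valid for every $J$ and every learner with rate $\delta_n$ if and only if*
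$$
\delta_n^2\,\Lambda_n(\tau)=o_p(1)\quad\text{for every }\tau\in(0,1).
$$

Sufficiency follows from a change of measure that is familiar in adaptive data analysis (Dwork et al., 2015; Xu and Raginsky, 2017). For necessity we construct a deterministic learner, tailored to the design, that uses only the training values of $(Z,A)$. All proofs are in the Appendix.

### 3.2 Designs with Small Leakage

For discrete $Z$, let $p_z=P(Z=z)>0$. Let $n(z)$ be the size of stratum $z$, and $n_a(z)$ the number of its patients in arm $a$.

We also consider minimization with continuous covariates, in a version of the procedure of Ma et al. (2024) with a smooth biased coin. Take $k=2$ and $\pi_1=1/2$. In enrollment order, put $\epsilon_i=2I(A_i=1)-1$, $\tilde Z_i=(1,Z_i^T)^T$ and $D_i=\sum_{l\le i}\epsilon_l\tilde Z_l$. Assign treatments by

$$
P(\epsilon_i=s\mid \epsilon_1,\dots,\epsilon_{i-1},Z_1,\dots,Z_n)=\gamma(sD_{i-1}^T\tilde Z_i),\qquad s=\pm1.\tag{4}
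$$

Here $\gamma$ is nonincreasing and Lipschitz, with $\gamma(x)+\gamma(-x)=1$ and $0<\gamma(\infty)<1/2$.

**Theorem 3 (Upper bounds on leakage).**

*(i) Suppose that $Z$ has $L=L_n$ levels and*
$$
\sum_{a,z}\frac{\{n_a(z)-\pi_an(z)\}^2}{np_z}=O_p(L).
$$
*Then $\Lambda_n(\tau)=O_p(L)$ for every $\tau$. If the law of $Z$ is fixed and finitely supported, then (C) holds if and only if $n_a(z)/n(z)-\pi_a=O_p(n^{-1/2})$ for all $a$ and $z$.*

*(ii) Suppose that $Z\in\mathbb R^q$ has a fixed bounded density with bounded support, and that the density is bounded away from zero on some ball. Then procedure (4) satisfies (C).*

Part (i) recovers the asymptotic linearity proved by Bannick et al. (2023), for learners that ignore enrollment order. It also shows that their root-$n$ condition on stratum imbalances is necessary. Part (ii) extends their result to a sequential design that has no strata.

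Rerandomization is immediate from the definition. Suppose that simple randomization is conditioned on an event with probability at least $p_n$ given the covariates. Then $\Lambda_n(\tau)\le\log(1/p_n)$.

### 3.3 Balance Forces Leakage

Let $f=(f_1,\dots,f_d)^T$ be orthonormal functions of $Z$, possibly depending on $n$. Fix an arm $a$ and put $\xi_i=e_{i,a}f(Z_i)$. Under simple randomization, $|\sum_i\xi_i|^2$ and $\sum_i|\xi_i|^2$ have the same mean, $\pi_a(1-\pi_a)nd$. A design improves on this by a fixed fraction if, for some constant $c>0$,

$$
P\Big(\Big|\sum_{i=1}^n\xi_i\Big|^2\le\sum_{i=1}^n|\xi_i|^2-cnd\Big)\to1.\tag{R}
$$

**Theorem 4 (The cost of balance).** *Suppose that Assumption 1 and (R) hold with $d\to\infty$, and that the largest eigenvalue of $n^{-1}\sum_if(Z_i)f(Z_i)^T$ is $O_p(1)$. For $J=2$ and every $\delta_n\to0$, there is a learner with rate $\delta_n$ such that*
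$$
P\big\{\sqrt n(\hat\theta_{{\rm CF},a}-\tilde\theta_a)\ge c\,\delta_n\sqrt d/2\big\}\to1 .
$$
*In particular, (C) fails.*

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\delta_n\to0$.*

*(i) Consider stratified permuted blocks of fixed size. Suppose that $L\to\infty$, $L\log L=O(n)$, and $L\min_zp_z$ is bounded away from zero. Cross-fitting is valid for every $J$ and every learner with rate $\delta_n$ if and only if $L\delta_n^2\to0$.*

*(ii) Let $n$ be even and $Z$ uniform on $[0,1]$. Pair consecutive order statistics, and randomize two treatments within each pair. The corresponding condition is $n\delta_n^2\to0$.*

*(iii) Let the law of $Z$ be fixed with infinite support. If $n^{-1/2}\sum_ie_if(Z_i)=o_p(1)$ for every bounded Lipschitz $f$, then (C) fails.*

The hypothesis of (iii) is the property that makes matching efficient (Bai et al., 2022). No design can have that property and also permit random folds for every consistent learner.

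The learners in these proofs are worst cases, but ordinary learners can fail as well.

**Example 1.** Take two arms with equal allocation, and let $X=Z$ be uniform on $L=\lfloor n^\alpha\rfloor$ strata, where $3/4<\alpha<1$. Let $y_1$ be binary and independent of $Z$. Estimate each stratum's response rate by the Jeffreys posterior mean,

$$
\hat\mu_{1,j}(z)=\frac{1/2+\text{number of training responders in arm 1 and stratum }z}{1+\text{number of training patients in arm 1 and stratum }z}.
$$

This learner is consistent for the true regression, so cross-fitting is valid under simple randomization. Under stratified permuted blocks of fixed size, however,

$$
\hat\theta_{{\rm CF},1}-\theta_1=\Big\{\frac{J}{J-1}(2\theta_1-1)+o_p(1)\Big\}\Big(\frac Ln\Big)^2 .\tag{5}
$$

If $\theta_1\ne1/2$, every interval of width $O_p(n^{-1/2})$ around the estimator has coverage tending to zero.

## 4 Calibration within Folds

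For discrete $Z$, leakage can be removed by applying the $Z$-calibration of Bannick et al. (2023) separately in each held-out fold. This amounts to replacing $\hat\pi_{a,j}$ in (1) by $\hat\pi_{a,j}(Z_i)$, the fraction in arm $a$ among the patients of fold $j$ and stratum $Z_i$. Call the result $\hat\theta_{\rm FZ}$, and let $\tilde\theta_{\rm FZ}$ be its version with $\mu$ in place of the $\hat\mu_j$. Such estimators are known for fixed strata (for example, Tu et al., 2024). The following bound is free of both $L$ and the leakage.

**Theorem 5 (Validity after calibration within folds).** *Suppose that Assumption 1(i) holds. Suppose also that, for some $c>0$ and with probability tending to one, $\hat\pi_{a,j}(Z_i)\ge c$ for all $a$, $j$ and $i\in\mathcal I_j$. Then $\sqrt n(\hat\theta_{\rm FZ}-\tilde\theta_{\rm FZ})=O_p(1)\hat\rho_n$.*

By Chernoff's bound, the condition holds under simple randomization and under permuted blocks when $n\min_zp_z/\log n\to\infty$. This covers Example 1.

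## 5 Conclusion and Recommendation

Random folds are safe for all consistent learners exactly when random subsamples of the trial are contiguous to simple randomization. They can be used with a few strata, with rerandomization at a fixed acceptance probability, and with procedure (4). With many strata, we recommend calibrating within folds. With matched pairs, no rate of $n^{-1/2}$ or slower protects all learners, so the folds should respect the pairs.

The theory assumes a fixed number of folds and learners that ignore enrollment order. Theorem 2 applies to any Pocock–Simon procedure satisfying Assumption 1, but we have not determined its leakage when the number of factors grows.

## A The Necessary and Sufficient Condition

Unless stated otherwise, patients are in random order, so the $W_i=(Z_i,A_i)$ are exchangeable. We write $W_{<i}=(W_1,\dots,W_{i-1})$, and similarly for other sequences. Let $Q$ denote the law under simple randomization, and let $\pi_*=\min_a\pi_a$. Constants $C$ do not depend on $n$.

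The variable $M_{m,t}$ is the density of $P$ with respect to $Q$ on $\sigma(A_{\le m},Z_{\le t})$. Hence $E(1/M_{m,m})\le1$ and $E(M_{m,m}/M_{m,t})\le1$, so that

$$
-O_p(1)\le\log M_{m,m}\le\log M_{m,t}+O_p(1).\tag{6}
$$

By Assumption 1(i) and the independence of patients, $M_{m,m}$ is also the density for the complete data of the first $m$ patients. Thus, for any event $B$ determined by the first $\lfloor\tau n\rfloor$ patients and an independent seed,

$$
P(B)\le P\{\Lambda_n(\tau)>x\}+e^xQ(B).\tag{7}
$$

Together with $Q\{\Lambda_n(\tau)>x\}\le e^{-x}$, this shows that (C) is equivalent to contiguity.

### A.1 Helper Lemmas

**Lemma A.1.** *Let $S_{a,j}=\sum_{i\in\mathcal I_j}e_{i,a}h_{a,j}(X_i)$. Under Assumption 1,*
$$
\sqrt n(\hat\theta_{{\rm CF},a}-\tilde\theta_a)=-\frac1{\pi_a\sqrt n}\sum_jS_{a,j}+O_p(1)\hat\rho_n .
$$

*Proof.* The difference of the estimators is $n^{-1}\sum_j\sum_{i\in\mathcal I_j}\{1-I(A_i=a)/\hat\pi_{a,j}\}h_{a,j}(X_i)$. Assumption 1(ii) and the hypergeometric variance give $\hat\pi_{a,j}-\pi_a=O_p(n^{-1/2})$. Replacing $\hat\pi_{a,j}$ by $\pi_a$ therefore changes the difference by $O_p(n^{-1/2})\hat\rho_n$. ∎

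The next lemma is an exchangeable version of online-to-batch conversion (Cesa-Bianchi et al., 2004).

**Lemma A.2.** *Let $m<t\le n$. For $i\le m$, let $u_i$ be a bounded real function determined by $W_{<i}$ and the multiset $\{W_1,\dots,W_t\}$. Then*
$$
E\Big\{\frac1{t-m}\sum_{r=m+1}^t\sum_{i=1}^mu_i(W_r)-\sum_{i=1}^mu_i(W_i)\Big\}^2\le\frac{4t^2}{(t-m)^2}\sum_{i=1}^mEu_i^2(W_i).
$$

*Proof.* Put $v_l=\sum_{i\le l}u_i$, ${\rm av}_l(u)=(t-l)^{-1}\sum_{r=l+1}^tu(W_r)$, and $\psi_l=u_l+v_{l-1}/(t-l+1)$. Direct calculation gives

$$
{\rm av}_l(v_l)-{\rm av}_{l-1}(v_{l-1})-u_l(W_l)={\rm av}_l(\psi_l)-\psi_l(W_l).
$$

The left sides sum over $l\le m$ to the quantity in braces. By exchangeability, the right sides are martingale differences for the filtration generated by the multiset and $W_{\le l}$.

Let $s_i^2=Eu_i^2(W_i)$, which equals $Eu_i^2(W_r)$ for $i\le r\le t$. The $l$th difference has root mean square at most $2\{s_l+\sum_is_i/(t-m)\}$. The Euclidean norm of these $m$ bounds is at most $2\{1+m/(t-m)\}(\sum_is_i^2)^{1/2}$. ∎

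### A.2 Converting Leakage into a Learner

**Lemma A.3.** *Fix $0<\tau<\tau'<1$. Let $N/n\to\tau'$ and $K=K_n\to\infty$. For large $n$, there is an $\mathbb R^k$-valued function $H$ of $Z$, determined by the multiset $\{W_1,\dots,W_N\}$, and a random variable $\Gamma\in[0,K+2]$ with the following properties.*

*(a) $E\|H\|^2+E|H(Z_n)|^2\le CnK$.*

*(b) The held-out average $T=(n-N)^{-1}\sum_{r>N}e_r^TH(Z_r)$ satisfies $E|T-\Gamma|\le C\sqrt K$.*

*(c) If $\Gamma=o_p(K)$, then $\Lambda_n(\tau)=o_p(K)$.*

The idea is to sum the successive forecasts of the assignments. As in predictable criteria for contiguity (Jacod and Shiryaev, 2003, Chapter V), their squared lengths control the likelihood ratio. The forecasts depend on a pool of covariates that must contain the point being predicted. We remove this restriction by averaging over the size of the pool, using the reverse martingale device of Aden-Ali et al. (2023).

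*Proof.* **Step 1: construction.** Let $m=\lfloor\tau n\rfloor$ and $i\le m\le t\le N$. By exchangeability, $E(e_i\mid A_{<i},Z_{\le t})$ does not depend on the order of $Z_{i+1},\dots,Z_t$. It can therefore be written as $b_{i,t}(Z_i)$, where the function $b_{i,t}$ is determined by $W_{<i}$ and the multiset $\{Z_1,\dots,Z_t\}$.

Choose a version whose values are probability vectors minus $\pi$, so that $|b_{i,t}|^2\le2$. With superscripts denoting components,

$$
M_{i,t}=M_{i-1,t}\{1+b^{(A_i)}_{i,t}(Z_i)/\pi_{A_i}\},\qquad M_{0,t}=1.\tag{8}
$$

Define

$$
g_{i,t}=b_{i,t}\,I\Big\{\sum_{l<i}|b_{l,t}(Z_l)|^2<K,\ M_{i-1,t}\le e^K\Big\},\qquad
\Gamma_t=\sum_{i\le m}|g_{i,t}(Z_i)|^2\le K+2 .
$$

The function $g_{i,t}$ is determined by the same data as $b_{i,t}$. Next write

$$
g_{i,t}(Z_t)\,I(M_{i-1,t-1}\le2e^K)=f_{i,t}(Z_t),
$$

where the function $f_{i,t}$ is determined by $(A_{<i},Z_{<t})$. Thus $f_{i,t}(z)$ substitutes $z$ for $Z_t$ both in the argument and in the multiset.

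Let $\mathcal T=\{t:(m+N)/2<t\le N\}$, whose size is of order $n$. Set

$$
H^0=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\sum_{i\le m}f_{i,t},\qquad\Gamma^0=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\Gamma_t .
$$

Let $H$ and $\Gamma$ be the averages of $H^0$ and $\Gamma^0$ over all orderings of $W_1,\dots,W_N$. Then $E\Gamma=E\Gamma^0$. By exchangeability and Jensen's inequality, it suffices to prove (a) and (b) for $H^0$ and $\Gamma^0$.

**Step 2: two bounds on the likelihood ratio.** Fix $i$, and write $M_t=M_{i-1,t}$ and $c=2e^K$. Under $Q$, $(M_t)_{m\le t\le N}$ is a bounded nonnegative martingale with mean one. For convex $\varphi$, it follows that

$$
\sum_{t\in\mathcal T}E_Q\{\varphi(M_t)-\varphi(M_{t-1})-\varphi'(M_{t-1})(M_t-M_{t-1})\}\le E_Q\varphi(M_N)-\varphi(1).
$$

Each expression in braces is nonnegative, and is read as zero when $M_{t-1}=0$.

First take $\varphi(x)=(x-c)_+$. When $M_t\le c/2$ and $M_{t-1}>c$, the expression equals $c-M_t\ge M_t$. The right side is at most one. Hence

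$$
\sum_{t\in\mathcal T}P(M_t\le e^K,\ M_{t-1}>c)\le1.\tag{9}
$$

Next take $\varphi(x)=x\log x$ on $[0,c]$, continued along its tangent at $c$. When $2M_t<M_{t-1}\le c$, the expression is at least $M_{t-1}(1-\log2)/2\ge M_{t-1}/7$. Also $\varphi(x)\le x(1+\log c)$. Hence

$$
\sum_{t\in\mathcal T}E_Q\{M_{t-1}I(2M_t<M_{t-1}\le c)\}\le7(K+2).\tag{10}
$$

**Step 3: proof of (a).** Exchanging patients $t$ and $n$, and then patients $i$ and $t$, gives

$$
E|f_{i,t}(Z_n)|^2=E|f_{i,t}(Z_t)|^2\le E|g_{i,t}(Z_t)|^2=E|g_{i,t}(Z_i)|^2.\tag{11}
$$

By Cauchy–Schwarz, $E|H^0(Z_n)|^2\le m(K+2)$.

Under $Q$, $Z_t$ is independent of $(A_{<i},Z_{<t})$. Splitting according to whether $M_{t-1}\le2M_t$, we obtain

$$
E\|f_{i,t}\|^2=E_Q\{M_{t-1}|f_{i,t}(Z_t)|^2\}\le2E|f_{i,t}(Z_t)|^2+2E_Q\{M_{t-1}I(2M_t<M_{t-1}\le c)\}.
$$

Sum over $i$ and average over $t$. By (10) and (11),

$$
E\|H^0\|^2\le m(K+2)(2+14m/|\mathcal T|)\le CnK.
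$$

**Step 4: proof of (b).** Write $\approx$ for equality up to an error with absolute mean at most $C\sqrt K$. For each $t\in\mathcal T$,

$$
\Gamma_t\approx\sum_{i\le m}e_i^Tg_{i,t}(Z_i)\approx U_t:=\frac1{t-m}\sum_{r=m+1}^te_r^T\sum_{i\le m}g_{i,t}(Z_r).
$$

The first error is a martingale for $\sigma(A_{\le i},Z_{\le t})$, with second moment at most $2(K+2)$. The second is bounded by Lemma A.2.

Put $V_t=e_t^T\sum_{i\le m}g_{i,t}(Z_t)$. Let $\mathcal R_t$ be generated by $W_{\le m}$, the multiset $\{W_{m+1},\dots,W_t\}$, and $W_{>t}$. These $\sigma$-fields decrease in $t$, the variable $V_t$ is $\mathcal R_{t-1}$-measurable, and $E(V_t\mid\mathcal R_t)=U_t$. The differences $V_t-U_t$ are therefore orthogonal. By (11), each has second moment at most $2m(K+2)$. Consequently,

$$
\Gamma^0\approx\frac1{|\mathcal T|}\sum_{t\in\mathcal T}V_t\approx\sum_{t\in\mathcal T}u_t(W_t),\qquad u_t(W_r)=\frac1{|\mathcal T|}\,e_r^T\sum_{i\le m}f_{i,t}(Z_r).
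$$

The last error has absolute mean at most $2m/|\mathcal T|$, by (9).

Set $u_t=0$ for $t\notin\mathcal T$. Each $u_t$ is determined by $W_{<t}$, and $\sum_tEu_t^2(W_t)\le2m(K+2)/|\mathcal T|$. Lemma A.2, applied with $(N,n)$ in place of $(m,t)$, gives

$$
\sum_{t\in\mathcal T}u_t(W_t)\approx\frac1{n-N}\sum_{r>N}e_r^TH^0(Z_r).
$$

This proves (b).

**Step 5: proof of (c).** Since $\Gamma/K$ is bounded, $\Gamma=o_p(K)$ implies $E\Gamma=o(K)$. So there is a nonrandom $t=t_n\in\mathcal T$ with $E\Gamma_t=o(K)$.

Let $\zeta_i=g_{i,t}^{(A_i)}(Z_i)/\pi_{A_i}$. Given $(A_{<i},Z_{\le t})$, its mean is $\sum_ag_{i,t}^{(a)}(Z_i)^2/\pi_a$. These nonnegative means sum to at most $\Gamma_t/\pi_*$, and $\sum_i\zeta_i^2\le\Gamma_t/\pi_*^2$. Doob's inequality then gives

$$
\max_{l\le m}\Big|\sum_{i\le l}\zeta_i\Big|=o_p(K).
$$

With probability tending to one, both this maximum and $\Gamma_t$ are below $K$. On that event, induction on $i$, using (8) and $\log(1+x)\le x$, shows that every indicator in the definition of $g_{i,t}$ equals one. It also gives $\log M_{m,t}\le\sum_{i\le m}\zeta_i$. Now (6) yields $\Lambda_n(\tau)=o_p(K)$. ∎

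### A.3 Proof of Theorem 2

*Sufficiency.* Fix $a$ and $j$, and split $\mathcal I_j$ at random into two halves. Let $\mathcal H$ be either half, and let $S$ be its contribution to $S_{a,j}$. We may generate the random order so that the training set comes first, followed by $\mathcal H$. Both then lie among the first $\lfloor\tau n\rfloor$ patients, for a fixed $\tau<1$.

Under $Q$, condition on the training data, the seed and the covariates. Hoeffding's inequality gives

$$
Q\Big\{S^2>x\sum_{i\in\mathcal H}h_{a,j}^2(X_i)\Big\}\le2e^{-2x}.
$$

By (7),

$$
P(S^2>xn\hat\rho_n^2)\le P\{\Lambda_n(\tau)>x\}+2e^{-x}.
$$

For any $\eta>0$, the right side tends to zero at $x=\eta/\delta_n^2$. Since $\hat\rho_n=O_p(\delta_n)$, we obtain $S=o_p(\sqrt n)$. Lemma A.1 gives (2).

*Necessity.* Given $\tau$, choose $J$ with $1-1/J>\tau$, and put $K=\delta_n^{-2}$. Apply Lemma A.3 to each training set, obtaining $H_j$ and $\Gamma_j$. By part (a), the learner

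$$
\hat\mu_j=\mu+\frac{H_j}{K\sqrt n}
$$

has rate $\delta_n$. By Lemma A.1 and part (b),

$$
-\sqrt n\sum_a\pi_a(\hat\theta_{{\rm CF},a}-\tilde\theta_a)=\sum_j\frac{|\mathcal I_j|}n\,\frac{\Gamma_j}K+o_p(1).
$$

The $\Gamma_j$ are nonnegative, so the folds cannot cancel. Validity therefore forces $\Gamma_1=o_p(K)$, and part (c) gives $\delta_n^2\Lambda_n(\tau)=o_p(1)$. ∎

### A.4 Proof of Theorem 1

Assume (C). With $\mathcal H$ as above, Markov's inequality gives

$$
Q\Big\{\sum_{i\in\mathcal H}|h_j(X_i)|^2>xn\|h_j\|^2\Big\}\le\frac1x.
$$

By (7), $\hat\rho_n=O_p(1)\rho_n$. Every consistent learner therefore has some rate $\delta_n\to0$, and Theorem 2 gives validity.

Conversely, suppose that all consistent learners are valid. By Theorem 2, $\delta_n^2\Lambda_n(\tau)=o_p(1)$ for every $\delta_n\to0$. This is equivalent to (C), which proves (i).

For (ii), note that $\|h_j\|$ depends only on one training set and a seed. Hence (7) transfers any $o_p$ or $O_p$ bound on it from $Q$ to $P$. Inequality (7) also transfers the bound $\sum_{i\in\mathcal I_j}I(A_i=a)r_{a,i}=O_p(\sqrt n)$. Since

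$$
\tilde\theta_a-\theta_a=\frac1n\sum_j\sum_{i\in\mathcal I_j}\Big\{\frac{I(A_i=a)}{\hat\pi_{a,j}}\,r_{a,i}+\mu_a(X_i)-E\mu_a(X)\Big\},
$$

we may replace $\hat\pi_{a,j}$ by $\pi_a$ at a cost of $O_p(n^{-1})$. This proves (3). ∎

## B Upper Bounds on Leakage: Proof of Theorem 3

Both parts use Lemma A.3, by which $T=o_p(K)$ implies $\Lambda_n(\tau)=o_p(K)$.

### B.1 Discrete Covariates

Let $\Delta(z)=\sum_{r>N}e_rI(Z_r=z)$. Given the unordered sample, this is a sum drawn without replacement. Its conditional mean squared norm is at most $\sum_a\{n_a(z)-\pi_an(z)\}^2+2n(z)$. Since $E\sum_zn(z)/p_z=nL$, we have $\sum_z|\Delta(z)|^2/p_z=O_p(nL)$. Hence

$$
|T|\le\frac{\|H\|}{n-N}\Big\{\sum_z\frac{|\Delta(z)|^2}{p_z}\Big\}^{1/2}=O_p(\sqrt{KL}).
$$

Thus $\Lambda_n(\tau)=o_p(K)$ whenever $K/L\to\infty$. This means that $\Lambda_n(\tau)=O_p(L)$, and it proves sufficiency for a fixed finite law.

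Conversely, assume (C). By (7), each random half of the trial has stratum imbalances $O_p(\sqrt n)$, and hence so does the full trial. ∎

### B.2 Minimization with Continuous Covariates

In this subsection, indices follow enrollment order. The held-out set $\mathcal I$ is a uniform subset of size $n-N$, independent of the trial. Put $h=(H^{(1)}-H^{(2)})/2$. It suffices to show that

$$
(n-N)T=\sum_{i\in\mathcal I}\epsilon_ih(Z_i)=O_p(n\sqrt K),\tag{12}
$$

because then $\Lambda_n(\tau)=o_p(K)$ for every $K\to\infty$.

**Step 1: the imbalance chain.** The sequence $D_i$ is a Markov chain on $\mathbb Z\times\mathbb R^q$. Its kernel $\mathsf P$ commutes with $x\mapsto-x$. For $x=Ru$ with $|u|=1$,

$$
E(|D_1|-|x|\mid D_0=x)\le-E\big[|u^T\tilde Z|\{1-2\gamma(R|u^T\tilde Z|)\}\big]+C/R .
$$

Since $\tilde Z$ is bounded and $\inf_uE|u^T\tilde Z|>0$, the right side is below a negative constant for large $R$. The increments are bounded, so for small $\lambda>0$ the function $V(x)=e^{\lambda|x|}$ satisfies $\mathsf PV\le rV+C$ with $r<1$. In particular, $\sup_iEV(D_i)<\infty$.

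The two-step chain preserves the parity of the first coordinate. Its transition density is bounded below on a fixed-radius ball around the current point. It is also bounded below on a fixed translate of such a ball in each adjacent layer of the same parity. On each parity class, it is therefore irreducible and aperiodic, and bounded sets are small.

An irreducible aperiodic chain with this drift inequality and small sublevel sets of $V$ converges to its invariant law with total variation error at most $CV(x)r^s$, for a possibly larger $r<1$ (Meyn and Tweedie, 2009, Theorem 15.0.1). Since $x$ and $-x$ have the same parity,

$$
\|\mathsf P^s(x,\cdot)-\mathsf P^s(-x,\cdot)\|_{\rm TV}\le CV(x)r^s.\tag{13}
$$

**Step 2: conditional independence.** Condition on $\mathcal I$, and group its consecutive elements into disjoint pairs $i_b<i_b'$. Let $\ell_b=i_b'-i_b+1$. A possible leftover element contributes $O_p(n\sqrt K)$ to (12), because

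$$
E\sum_{i\in\mathcal I}h^2(Z_i)\le Cn^2K.\tag{14}
$$

Let $\mathcal G$ be generated by $\mathcal I$, all assignments, all covariates of unpaired patients, and the sums $s_b=\epsilon_{i_b}Z_{i_b}+\epsilon_{i_b'}Z_{i_b'}$. The function $h$ is $\mathcal G$-measurable. So is $D_l$, unless $i_b\le l<i_b'$ for some $b$. The joint density of the trial therefore factorizes over the unknown $Z_{i_b}$, and the pairs are independent given $\mathcal G$.

Let $\nu_b$ and $\nu_b'$ be the conditional densities of $Z_{i_b}$ and $Z_{i_b'}$ given $\mathcal G$, with respect to the law of $Z$. Put $\kappa_b=\epsilon_{i_b}\nu_b+\epsilon_{i_b'}\nu_b'$. By conditional independence and (14),

$$
\sum_{i\in\mathcal I}\epsilon_ih(Z_i)=\Big\langle h,\sum_b\kappa_b\Big\rangle+O_p(n\sqrt K),
$$

where the inner product is that of $L_2$. Since $\|h\|=O_p(\sqrt{nK})$, it remains to show that $E\|\sum_b\kappa_b\|^2=O(n)$.

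**Step 3: one pair.** Fix $D_{i_b-1}=x$. Let $o$ collect the assignments from $i_b$ to $i_b'$ and the covariates strictly between them. Let $w(o\mid z,z')$ be the product of these $\ell_b$ assignment probabilities when the endpoint covariates are $z$ and $z'$. It is a probability density in $o$, with respect to counting measure and the law of the interior covariates.

Write $p$ for the density of $Z$. Given $Z_{i_b}=z$, the density of $(s_b,o)$ is

$$
\omega(s,o\mid z)=p(z')\,w(o\mid z,z'),\qquad z'=\epsilon_{i_b'}(s-\epsilon_{i_b}z).
$$

By the factorization in Step 2, $\nu_b=\omega/\int\omega p\,dz$. As $p$ and the range of $s_b$ are bounded,

$$
E(\|\nu_b\|^2\mid\mathcal I,x)=\iint\frac{\int\omega^2p\,dz}{\int\omega p\,dz}\,ds\,do\le\iint\sup_z\omega\,ds\,do\le C\int\sup_{z,z'}w(o\mid z,z')\,do .
$$

The two endpoint factors of $w$ lie in $[\gamma(\infty),1]$. The interior factors do not involve $z'$, and the logarithm of their product is $C\ell_b$-Lipschitz in $z$, uniformly in $x$. Thus the supremum is at most a constant times the sum of $w(o\mid z,z_0)$ over a $1/\ell_b$-net of values of $z$, for any fixed $z_0$. The net has at most $C\ell_b^q$ points, and each term integrates to one. The same argument applies to $\nu_b'$, so

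$$
E(\|\kappa_b\|^2\mid\mathcal I)\le C\ell_b^q.\tag{15}
$$

**Step 4: different pairs.** The function $\kappa_b$ depends only on $D_{i_b-1}$ and on patients $i_b,\dots,i_b'$. Let $\bar\kappa_b(x)=E(\kappa_b\mid\mathcal I,D_{i_b-1}=x)$. For any fixed $f\in L_2$,

$$
\langle f,\bar\kappa_b(x)\rangle=E\{\epsilon_{i_b}f(Z_{i_b})+\epsilon_{i_b'}f(Z_{i_b'})\mid\mathcal I,D_{i_b-1}=x\}.
$$

Hence $\|\bar\kappa_b(x)\|\le2$ and $\bar\kappa_b(-x)=-\bar\kappa_b(x)$.

Let $b<b'$. By the Markov property and (13), the conditional mean of $\kappa_{b'}$ given the history through $i_b'$ has norm at most $\min\{2,CV(D_{i_b'})r^{b'-b-1}\}$. With (15) and Cauchy–Schwarz, this gives

$$
|E(\langle\kappa_b,\kappa_{b'}\rangle\mid\mathcal I)|\le C\ell_b^{q/2}r^{(b'-b-1)/2}.
$$

Therefore $E\|\sum_b\kappa_b\|^2\le CE\sum_b\ell_b^q$. Finally, $P(\ell_b>s+1)\le(N/n)^s$, so the right side is $O(n)$. This proves (12). ∎

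## C The Cost of Balance

### C.1 Proof of Theorem 4

Let $S_j=\sum_{i\in\mathcal I_j}\xi_i$ for $j=1,2$. Let $s_i=1$ on $\mathcal I_1$ and $s_i=-1$ on $\mathcal I_2$. Then

$$
|S_1-S_2|^2=\sum_i|\xi_i|^2+R,\qquad R=\sum_{i\ne l}s_is_l\,\xi_i^T\xi_l.
$$

Since $|\sum_is_i|\le1$, we have $E(s_1s_2)=O(n^{-1})$ and $E(s_1s_2s_3s_4)=O(n^{-2})$. Expand $R^2$ according to whether two, three or four distinct indices occur, and use $2|xy|\le x^2+y^2$. This gives

$$
ER^2\le C\sum_{i\ne l}E(\xi_i^T\xi_l)^2\le Cn^2E\{f(Z_1)^Tf(Z_2)\}^2=Cn^2d .
$$

By (R), with probability tending to one,

$$
4S_1^TS_2=|S_1+S_2|^2-|S_1-S_2|^2\le-cnd+O_p(n\sqrt d).
$$

Also $|S_1|^2+|S_2|^2=O_p(nd)$, by the parallelogram law and $E\sum_i|\xi_i|^2\le nd$.

Take $h_{a,j}=\delta_nS_{3-j}^Tf/\sqrt{nd}$, and zero error in the other arms. Orthonormality gives $\rho_n=O_p(\delta_n)$, and the eigenvalue condition gives $\hat\rho_n=O_p(\delta_n)$. By Lemma A.1,

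$$
\sqrt n(\hat\theta_{{\rm CF},a}-\tilde\theta_a)=-\frac{2\delta_nS_1^TS_2}{\pi_an\sqrt d}+O_p(\delta_n)\ge\frac{c\,\delta_n\sqrt d}{2\pi_a}\{1-o_p(1)\}.
$$

Since $\pi_a<1$, the stated bound follows. Taking $\delta_n=d^{-1/4}$ and applying Theorem 1 shows that (C) fails. ∎

### C.2 Proof of Corollary 1

(i) Stratum imbalances are bounded, so the statistic in Theorem 3(i) is $O(L^2/n)$. Sufficiency follows from Theorems 2 and 3.

For necessity, take $f_z=I(Z=z)/\sqrt{p_z}$ and $d=L$. Then $|\sum_i\xi_i|^2=O(L^2)=o(nL)$. By Chebyshev's inequality, $\sum_i1/p_{Z_i}=nL\{1+o_p(1)\}$. Since $|e_{i,a}|\ge\pi_*$, condition (R) holds. The largest eigenvalue is $\max_zn(z)/(np_z)$, which is $O_p(1)$ by Chernoff's bound. Theorem 4 applies.

(ii) Sufficiency follows from Theorem 2 and $\Lambda_n(\tau)\le n\log2$.

For necessity, use the normalized indicators of $d=\lfloor n/8\rfloor$ equal intervals. At most two patients in an interval have their partners outside it. Hence $|\sum_i\xi_i|^2\le d^2$, while $\sum_i|\xi_i|^2=nd/4$, and (R) holds with $c=1/8$.

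The eigenvalue condition in Theorem 4 was used only to bound $\hat\rho_n$. Here, with $n(l)$ the count in interval $l$, we have directly

$$
\hat\rho_n^2\le\frac{\delta_n^2d}{n^2}\sum_ln(l)^3=O_p(\delta_n^2).
$$

The conclusion of Theorem 4 therefore holds.

(iii) Choose an infinite orthonormal sequence of bounded Lipschitz functions. For each fixed $d$, the sample Gram matrix converges to the identity and $|\sum_i\xi_i|^2=o_p(n)$. If $d\to\infty$ slowly enough, the hypotheses of Theorem 4 hold with $c=\pi_*^2/2$. ∎

### C.3 Derivation of (5)

Fix a fold with training size $N$. Let $N_z$ be the training count in arm 1 and stratum $z$. Let $\Delta_z$ be the held-out count in arm 1 minus that in arm 2, within stratum $z$. Take $\mu_1=\theta_1$. Then

$$
S_{1,j}=\frac12\Big(\frac12-\theta_1\Big)F+O_p(\sqrt n),\qquad F=\sum_z\frac{\Delta_z}{N_z+1}.
$$

The remainder is response noise. Its conditional mean is zero, and its conditional variance is at most $\sum_z\Delta_z^2=O_p(n)$.

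Condition on the assignments and strata. With probability tending to one, $n_a(z)=\{1+o(1)\}n/(2L)$ uniformly in $a$ and $z$.

Let $B$ count the marked items in a sample of size $N$ from $n-1$ items, $r$ of them marked. Vandermonde's identity gives

$$
E\frac1{B+1}=\frac{n}{(r+1)(N+1)}\Big\{1-\binom{n-1-r}{N+1}\Big/\binom n{N+1}\Big\}.
$$

Apply this with $r=n_1(z)-1$ for a held-out patient in arm 1, and with $r=n_1(z)$ for one in arm 2. The ratio of binomial coefficients is exponentially small in $n/L$. The conditional mean of $F$ is therefore

$$
\frac{n-N}{N+1}\sum_z\frac{n_1(z)-n_2(z)+1}{n_1(z)+1}+o(1)=\frac{2L^2}{(J-1)n}\{1+o_p(1)\}.
$$

The last step holds because the differences $n_1(z)-n_2(z)$ are bounded and, given the strata, independent with mean zero.

For the variance, we use the Poincaré inequality for a uniform $N$-subset (Diaconis and Shahshahani, 1987):

$$
{\rm Var}(F)\le\frac{N(n-N)}{2n}E(F-F')^2,
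$$

where $F'$ results from exchanging a random training patient with a random held-out patient. An exchange alters at most two terms of $F$. These terms are bounded unless some $N_z<n/(8L)$, an event whose probability is smaller than any power of $1/n$. Since always $|F|\le n$, the conditional variance is $O(n)$.

Finally, $\sqrt n=o(L^2/n)$, the learner's error is bounded, and $\tilde\theta_1-\theta_1=O_p(n^{-1/2})$. Summing over folds in Lemma A.1 gives (5). ∎

## D Calibration within Folds: Proof of Theorem 5

The contribution of fold $j$ to the difference of the estimators is $n^{-1}\sum_{i\in\mathcal I_j}w_ih_{a,j}(X_i)$, where

$$
w_i=1-\frac{I(A_i=a)}{\hat\pi_{a,j}(Z_i)}.
$$

On the event in the hypothesis, $|w_i|\le1/c$, and the weights sum to zero within each stratum of the fold.

Condition on the folds, all assignments, all strata, the training data and seed for fold $j$, and the multiset of the $X_i$ in each stratum of $\mathcal I_j$. By Assumption 1(i), these $X_i$ are uniformly permuted, independently across strata. The weighted sum therefore has conditional mean zero. By the permutation variance formula, its conditional variance is at most $2c^{-2}\sum_{i\in\mathcal I_j}h_{a,j}^2(X_i)$. Chebyshev's inequality and summation over the folds complete the proof. ∎
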